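# Controllability of coupled degenerate and non-degenerate parabolic systems by a single impulse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a heat equation on $(0,1)$ coupled with a degenerate equation of diffusion $x^\alpha$, $0<\alpha<2$, through coefficients that are analytic functions of time. We show that one component, measured at one instant on a set of positive measure, determines both components with conditional Hölder stability, unless the coupling into the measured equation vanishes identically. By duality, one impulse in one equation gives approximate controllability, with an explicit cost for steering the state close to zero. We prove the same for any number of equations when the coupling is constant, the degeneracy exponents are Diophantine, and a chain of couplings leads from the controlled equation to every other one. The two-equation result fails for $\alpha=0$, and its criterion fails for $C^\infty$ coefficients. The proofs rest on expansions at the two endpoints.

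## 1. Introduction

A coupled parabolic system can often be controlled through one of its equations. This is known for non-degenerate cascades [11], for degenerate cascades [7], and for weakly degenerate systems with two different diffusions [2]. For constant matrices acting on a common Laplacian, a Kalman condition characterizes observability from measurable space-time sets [9]. In all these results the control or observation is spread over time.

For a scalar equation one instant is enough for approximate controllability; see [16] for the heat equation and [5, 20] for degenerate equations. For systems, the known results use several instants. Qin and Wang [17] control $m$ heat equations with $m$ impulses under Kalman's condition, and give examples where one impulse fails. Wang, Yan and Yu [19] prove an interpolation inequality involving several observation times. Fu, Wang, Yu and Zhu [10] show that, for their strongly coupled system, the interpolation inequality with one component at one time is false. These works share an obstruction. If all equations have the same eigenfunctions, there are solutions $V(t)e(x)$, and $V$ can be chosen so that the measured component vanishes at the prescribed instant.

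Liu, Wu and Yang [13] couple a heat equation with a degenerate one. Their Proposition 3.2 is an interpolation inequality at one time, with one sensor on each component. Here the two equations have different eigenfunctions, which suggests a question that, as far as we know, has not been raised: **is the second sensor needed?** We show that for analytic coefficients it is not, apart from the trivial obstruction.

We first fix the notation. Let $I=(0,1)$ and $0<\tau<T$, and let $G\subset I$ be measurable with $|G|>0$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(I)^m$. For $\alpha\in[0,2)$, let $A_\alpha v=(x^\alpha v_x)_x$. Its domain consists of the $v\in L^2(I)$, locally absolutely continuous in $(0,1]$, such that $x^{\alpha/2}v_x,\ (x^\alpha v_x)_x\in L^2(I)$ and
$$v(1)=0,\qquad v(0)=0\ \text{ if }\alpha<1,\qquad (x^\alpha v_x)(0)=0\ \text{ if }\alpha\ge1 .$$
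This operator is self-adjoint and negative, has compact resolvent, and satisfies $\langle -A_\alpha v,v\rangle=\|x^{\alpha/2}v_x\|^2$; see [5, 8]. Put $A=A_0$ and $\bar A=A_\alpha$.

Our first object is the system of [13], driven by one impulse:
$$
\begin{cases}
y_t=Ay+a(t)y+b(t)z+\beta_1\,\delta_{t=\tau}\,\chi_Gu,\\
z_t=\bar Az+c(t)y+d(t)z+\beta_2\,\delta_{t=\tau}\,\chi_Gu,\\
(y,z)(0)=Y_0\in L^2(I)^2 .
\end{cases}\tag{1.1}
$$
Here $\beta=(\beta_1,\beta_2)\in\mathbb R^2\setminus\{0\}$ and $u\in L^\infty(G)$. The state $Y=(y,z)$ jumps by $\beta\chi_Gu$ at time $\tau$. The system is *approximately controllable* if, for every $Y_0$, the final states $Y(T)$ form a dense set. Consider the condition

**(H)** $\ \beta_1\beta_2\ne0$; or $\beta_1\neq0$ and $c\not\equiv0$; or $\beta_2\ne0$ and $b\not\equiv0$.

**Theorem 1.1.** *Let $\alpha\in(0,2)$ and let $a,b,c,d$ be real analytic on $[0,T]$. Then (1.1) is approximately controllable if and only if (H) holds. In that case there is $C>0$ such that, for every $Y_0$ and every $\ell\ge2$, some control satisfies*
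$$\|Y(T)\|\le e^{-\ell}\|Y_0\|,\qquad \|u\|_{L^\infty(G)}\le e^{C\sqrt\ell\,\log\ell}\,\|Y_0\| .\tag{1.2}$$

Our second object is the system of $m\ge2$ equations
$$Y_t=\mathcal AY+BY+\beta\,\delta_{t=\tau}\,\chi_Gu,\qquad Y(0)=Y_0,\qquad \mathcal A=\operatorname{diag}(A_{\alpha_1},\dots,A_{\alpha_m}),\tag{1.3}$$
where $B$ is a real matrix and $\alpha_j\in[0,2)$. System (1.1) has this form with $B=\begin{pmatrix}a&b\\c&d\end{pmatrix}$. Put $\gamma_j=2-\alpha_j$ and consider two conditions.

**(D)** There is $C>0$ such that $|k\cdot\gamma-\sigma|\ge C^{-1}|k|^{-C}$ for all $k\in\mathbb Z^m\setminus\{0\}$ and $\sigma\in\{0,1\}$.

**(P)** For every $i$ there is a chain $1=i_0,i_1,\dots,i_s=i$ with $B_{i_ri_{r-1}}\ne0$ for $1\le r\le s$.

Condition (D) holds for almost all exponents. It also holds for almost all choices of the other exponents when one of them is $0$. An example is $(\alpha_1,\alpha_2,\alpha_3)=(0,\sqrt2,\sqrt3)$.

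**Theorem 1.2.** *Let $B$ be constant, let $\beta=(1,0,\dots,0)$, and assume (D). Then (1.3) is approximately controllable if and only if (P) holds. In that case (1.2) holds with $\log^2\ell$ in place of $\log\ell$.*

Neither the degeneracy nor the analyticity can be dropped from Theorem 1.1.

**Theorem 1.3.** *System (1.1) is not approximately controllable, even with $G=I$, in the following cases.*

1. *$\alpha=0$, with arbitrary $\beta$ and arbitrary bounded coefficients.*
2. *$\alpha\in(0,2)$, $\beta=(1,0)$, $a=b=d=0$, and $c$ is a suitable nonzero function in $C_c^\infty(\tau,T)$. This function can be taken in any Gevrey class of order greater than $1$.*

The positive results follow from estimates for the adjoint system
$$\Phi_t=-\mathcal A\Phi-B^{\top}\Phi\ \text{ in }(0,T),\qquad \Phi(T)=\Phi_T\in L^2(I)^m .\tag{1.4}$$

**Theorem 1.4.** *Under the assumptions of Theorem 1.1 and (H), there is $C>0$ such that every solution of (1.4) satisfies, for all $\mu\ge2$,*
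$$\|\Phi(\tau)\|\le e^{C\mu\log\mu}\,\|\beta\cdot\Phi(\tau)\|_{L^1(G)}+Ce^{-\mu^2(T-\tau)}\|\Phi_T\| .\tag{1.5}$$
*Moreover, for every $\theta\in(0,1)$,*
$$\|\Phi(\tau)\|\le C_\theta\,\|\beta\cdot\Phi(\tau)\|_{L^1(G)}^{\theta}\,\|\Phi_T\|^{1-\theta}.\tag{1.6}$$

**Theorem 1.5.** *Under the assumptions of Theorem 1.2 and (P), inequality (1.6) holds, and (1.5) holds with $\log^2\mu$ in place of $\log\mu$.*

We add three remarks.

**Remark 1.6.** Let $(\lambda_i,e_i)$ and $(\bar\lambda_i,\bar e_i)$ be the normalized eigenpairs of $-A$ and $-\bar A$, with $0<\alpha<2$. Theorem 1.4 yields, for $\lambda\ge2$, one spectral inequality for both families together (Section 4.4):
$$\Big(\sum_{\lambda_i\le\lambda}a_i^2+\sum_{\bar\lambda_i\le\lambda}\bar a_i^2\Big)^{1/2}\le e^{C\sqrt\lambda\log\lambda}\int_G\Big|\sum_{\lambda_i\le\lambda}a_ie_i+\sum_{\bar\lambda_i\le\lambda}\bar a_i\bar e_i\Big|\,dx .\tag{1.7}$$
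The closest precedent we know is the joint inequality of Burq and Moyano [6] for the Dirichlet and Neumann eigenfunctions of one operator. If $G$ misses an interval, the exponent $\sqrt\lambda$ in (1.7) cannot be lowered, already for $\bar a_i=0$ [12]. We do not know whether the logarithms in our estimates are needed.

**Remark 1.7.** The choices $\beta=(1,0)$ and $\beta=(0,1)$ correspond to the two actuators of [13]. The choice $\beta=(1,1)$ corresponds to coinciding control regions, which are excluded there. We use no result of [13]. Its modal system (2.7) treats $e_i$ and $\bar e_i$ as the same function, whereas our results depend on their being different.

**Remark 1.8.** The error $e^{-\ell}$ in (1.2) cannot be replaced by $0$. By backward uniqueness (Lemma 2.2), $Y(T)=0$ forces $Y(\tau^-)=-\beta\chi_Gu$. But the states $Y(\tau^-)$ are dense in $L^2(I)^m$, by backward uniqueness for the adjoint system.

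Section 2 reduces the theorems to an estimate over a short time interval. Section 3 proves that estimate for two equations, by showing that the Taylor series of the measured component at $x=1$ determines both boundary fluxes. Section 4 treats $m$ equations by separating the fractional powers that appear at $x=0$. It ends with the proofs of Theorem 1.3 and (1.7). Expanding a solution in the time derivatives of boundary data is the idea of the flatness method [14, 15].

## 2. Notations and Auxiliary Conclusions

Put $S=T-\tau$, $U(t)=\Phi(T-t)$ and $M(t)=B(T-t)^\top$. Then
$$U_t=\mathcal AU+M(t)U .\tag{2.1}$$
We assume that $M$ is real analytic on $[0,T]$, and write
$$\mathcal O(U)=\|\beta\cdot U(S)\|_{L^1(G)} .$$
Superscripts denote components. Subscripts denote Taylor coefficients at $t=S$, so that $U_k=\partial_t^kU(S)/k!$ and $U_0=U(S)$. Identities between functions of $t$ are used through these coefficients. The norm $|\cdot|$ on vectors is the maximum norm.

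The letter $n$ denotes a sufficiently large integer. We call $U$ *normalized* if $\|U(S-1/n)\|\le1$. Constants $C$ may change from line to line. They do not depend on $U$, on $n$, or on running indices.

**Lemma 2.1.** *Solutions of (2.1) are analytic for $t>0$ with values in $D(\mathcal A)$, and $U_k\in C^\infty((0,1])$. If $U$ is normalized, then*
$$\|U_k\|\le Cn^k,\qquad \|\mathcal AU_k\|\le C(k+1)n^{k+1}.\tag{2.2}$$

*Proof.* The matrix $M$ is holomorphic and bounded in a complex neighbourhood of $[0,T]$. The semigroup $e^{\zeta\mathcal A}$ is holomorphic and contractive for $\operatorname{Re}\zeta>0$. Apply Picard iteration to Duhamel's formula along segments starting at $S-1/n$. This extends $U$ holomorphically to $|t-S|<1/n$, with $\|U(t)\|\le C\|U(S-1/n)\|$. The same argument works near every positive time. Cauchy's inequality gives the first bound. The rest follows from $|M_l|\le C^{l+1}$ and
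$$\mathcal AU_k=(k+1)U_{k+1}-\sum_{l\le k}M_lU_{k-l}.\qquad\square$$

Let $D=\partial_t-M(t)$, and put $[V]_j=\max_{k\le j}n^{-k}|V_k|$. For large $n$ and all $j\ge1$ we have $[DV]_{j-1}\le2jn[V]_j$. Let $\mathcal K$ be a diagonal integral operator in $x$ whose entries are dominated by a positive scalar operator $\mathcal K_+$. By induction,
$$\big|\big((\mathcal KD)^jV\big)_0\big|\le j!\,(2n)^j\,\mathcal K_+^j[V]_j .\tag{2.3}$$

The next lemma is the classical logarithmic convexity estimate [1].

**Lemma 2.2.** *For $0<h<S$,*
$$\|U(S-h)\|\le C\|U(S)\|^{1-h/S}\|U(0)\|^{h/S}.$$
*In particular, $U(S)=0$ implies $U(0)=0$.*

*Proof.* Where $U\ne0$, put $\mathcal N=-\langle\mathcal AU,U\rangle/\|U\|^2$ and $R=(\mathcal A+\mathcal N)U$. Then
$$\mathcal N'=-2\,\frac{\|R\|^2+\langle R,MU\rangle}{\|U\|^2}\le C,\qquad (\log\|U\|)'=-\mathcal N+O(1).$$
So $\log\|U\|$ differs from a convex function by at most $C$. In particular, it cannot tend to $-\infty$ at a finite time. The inequality follows from convexity. $\square$

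We also use the standard propagation of smallness for analytic functions; see [18, 3].

**Lemma 2.3.** *Let $\Omega\subset\mathbb C$ be a domain. Let $\Omega_0\subset\Omega$ and $G'\subset\Omega\cap\mathbb R$ be compact, with $|G'|>0$. There are $C>0$ and $\theta\in(0,1)$ such that every bounded holomorphic function $f$ on $\Omega$ satisfies*
$$\max_{\Omega_0}|f|\le C\|f\|_{L^1(G')}^\theta\big(\sup_\Omega|f|\big)^{1-\theta}.$$

**Lemma 2.4.** *Let $\Lambda(\mu)$ be $\mu\log\mu$ or $\mu\log^2\mu$. Suppose that, for some $C_*$ and all large $n$,*
$$U\text{ normalized and }\ \mathcal O(U)\le e^{-C_*\Lambda(n)}\quad\Longrightarrow\quad\|U_0\|\le e^{-2n}.\tag{2.4}$$
*Then (1.5) holds with the factor $e^{C\Lambda(\mu)}$, and (1.6) holds. The controlled system is approximately controllable, and (1.2) holds with the cost $e^{C\Lambda(\sqrt\ell)}$.*

*Proof.* By homogeneity, (2.4) gives, for every solution,
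$$\|U(S)\|\le e^{C_*\Lambda(n)}\mathcal O(U)+e^{-2n}\|U(S-1/n)\| .$$
Lemma 2.2 and Young's inequality give
$$\|U(S-1/n)\|\le Ce^{n}\|U(S)\|+Ce^{n-n^2S}\|U(0)\| .$$
For large $n$ the term containing $\|U(S)\|$ is absorbed. This proves (1.5) for large integers $\mu$, and hence for all $\mu\ge2$ after enlarging $C$.

For (1.6), assume $U\not\equiv0$ and choose $\mu\geq2$ with $e^{\mu^2S}=C'\|U(0)\|/\|U(S)\|$, where $C'$ is a large constant. The last term of (1.5) is then absorbed. Since $e^{C\Lambda(\mu)}\le C_\varepsilon e^{\varepsilon\mu^2S}$, we obtain (1.6) with $\theta=1/(1+\varepsilon)$.

The control statements follow from the duality identity
$$\langle Y(T),\Phi_T\rangle=\langle Y_0,\Phi(0)\rangle+\int_Gu\,\beta\cdot\Phi(\tau)\,dx .\tag{2.5}$$
If $\beta\cdot\Phi(\tau)=0$ on $G$, then $\Phi(\tau)=0$ by (1.6), and $\Phi_T=0$ by Lemma 2.2. This proves approximate controllability. Next, take $\mu=C\sqrt\ell$ in (1.5) to get
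$$|\langle Y_0,\Phi(0)\rangle|\le\|Y_0\|\Big(e^{C\Lambda(\sqrt\ell)}\|\beta\cdot\Phi(\tau)\|_{L^1(G)}+e^{-\ell}\|\Phi_T\|\Big).$$
The Hahn–Banach theorem in $L^1(G)\times L^2(I)^m$ provides $u$ and $g$ such that $\|u\|_{L^\infty}\le e^{C\Lambda(\sqrt\ell)}\|Y_0\|$, $\|g\|\le e^{-\ell}\|Y_0\|$, and
$$\langle Y_0,\Phi(0)\rangle=-\int_Gu\,\beta\cdot\Phi(\tau)\,dx+\langle g,\Phi_T\rangle\quad\text{for all }\Phi_T .$$
By (2.5), $Y(T)=g$. $\square$

## 3. Observability estimate and Approximate controllability for two equations

In this section $\{\alpha_1,\alpha_2\}=\{0,\alpha\}$ with $0<\alpha<2$, and $\gamma=2-\alpha$. Let $F(t)=U_x(1,t)$ be the vector of boundary fluxes.

### 3.1. Some Observability Results

We first recover the state from the Taylor coefficients of $F$.

**Proposition 3.1.** *Let $U$ be normalized.*

(a) *For each $\varrho<1$, the function $U_0$ extends holomorphically to $|x-1|<\varrho$, and $|U_0|\le e^{Cn}$ there, with $C$ depending on $\varrho$.*

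(b) *There is an integer $K$, independent of $n$ and $U$, such that*
$$\|U_0\|\le e^{Cn}\max_{k\le Kn}|F_k|+\tfrac12e^{-2n}.$$

*Proof.* *Step 1. An expansion from $x=1$.* Put
$$\phi=\operatorname{diag}\Big(-\int_x^1r^{-\alpha_i}dr\Big),\qquad(\mathcal Kf)^i(x)=\int_x^1\Big(\int_x^\rho r^{-\alpha_i}dr\Big)f^i(\rho)\,d\rho .$$
Integrating $\mathcal AU=DU$ twice from $x=1$ gives $U=\phi F+\mathcal KDU$. Hence
$$U=\sum_{j<N}(\mathcal KD)^j\phi F+(\mathcal KD)^NU .\tag{3.1}$$

Let $\mathcal K_+$ be the scalar operator with exponent $\alpha$. It dominates both entries of $\mathcal K$. Put $\|f\|_*=\sup_I|xf(x)|$. We have $x\int_x^\rho r^{-\alpha}dr\le(\rho^\gamma-x^\gamma)/\gamma$. With $s=\rho^{\gamma/2}$ and $s_0=x^{\gamma/2}$, this gives
$$|x\,\mathcal K_+f(x)|\le\frac4{\gamma^2}\int_{s_0}^1(s-s_0)\,|\rho f(\rho)|\,ds,\qquad\text{so}\qquad\|\mathcal K_+^jf\|_*\le\frac{(2/\gamma)^{2j}}{(2j)!}\|f\|_* .$$
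The same kernel bound gives $\|\phi\|_*\le1/\gamma$ and $\|\mathcal Kf\|_*\le C\|f\|$. Also $|F_k|\le C\|\mathcal AU_k\|$, by elliptic regularity near $x=1$. Therefore, by (2.2),
$$|F_k|+\|U_k\|_*\le C(k+1)n^{k+1}.$$
Now (2.3) and (3.1) yield
$$\|U_0\|_*\le e^{Cn}\max_{k\le N}|F_k|+C(N+1)n\,\frac{(Cn)^N}{N!},\tag{3.2}$$
where the last term bounds the remainder in (3.1).

*Step 2. Proof of (a).* Letting $N\to\infty$ gives $U_0=\sum_j((\mathcal KD)^j\phi F)_0$ on $I$. Each term is holomorphic in $|x-1|<1$, with the integrals taken along segments. For $|x-1|\le\varrho$ the kernels are bounded by $C|x-\rho|$. So the $j$-th term is at most $C(j+1)n(Cn)^j/j!$, and (a) follows.

*Step 3. Proof of (b).* Let $\eta=\min(\gamma,1)/2$. For $v\in D(A_{\alpha_i})$,
$$|v(x)|^2\le\|x^{\alpha_i/2}v_x\|^2\int_x^1r^{-\alpha}dr\le C\|A_{\alpha_i}v\|^2x^{\eta-1}.$$
Use this bound on $(0,\delta)$ and the norm $\|\cdot\|_*$ on $(\delta,1)$. We get
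$$\|U_0\|\le Cn\,\delta^{\eta/2}+C\delta^{-1/2}\|U_0\|_* .$$
Take $\delta=e^{-6n/\eta}$ and $N=Kn$. Choose $K$ so large that the last term of (3.2) is at most $e^{-(3+3/\eta)n}$. This proves (b). $\square$

The next proposition is the main point: one scalar function of $x$ determines two functions of $t$.

**Proposition 3.2.** *Assume (H). There are an integer $\nu\ge0$ and a constant $C$ such that every solution satisfies, for all $N\ge2$,*
$$\max_{k\le N}|F_k|\le N^{CN}\max_{i\le2N+2\nu+2}\big|\partial_x^i(\beta\cdot U_0)(1)\big| .$$

*Proof.* *Step 1. A change of unknowns.* Renumber the equations and rescale $\beta$ so that $\beta_1=1$. In terms of the entries of $M$, condition (H) says that $\beta_2\ne0$ or $M_{12}\not\equiv0$. Let $r$ solve, near $t=S$, the Riccati equation
$$r'=M_{21}r^2+(M_{11}-M_{22})r-M_{12},\qquad r(S)=\beta_2 .$$
The function $r$ is analytic, and (H) means exactly that $r\not\equiv0$. Let $\nu\ge0$ be its order of vanishing at $S$.

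Put $v=U^1+rU^2$, $g=U^2$ and $L_k=\partial_x\,x^{\alpha_k}\partial_x$. A direct computation gives
$$
\begin{aligned}
v_t&=L_1v+(M_{11}+rM_{21})v+r(L_2-L_1)g,\\
g_t&=L_2g+(M_{22}-rM_{21})g+M_{21}v .
\end{aligned}\tag{3.3}
$$
Moreover $v(\cdot,S)=\beta\cdot U_0$. Write $v_{i,j}=\partial_x^i\partial_t^jv(1,S)$, and define $g_{i,j}$ in the same way. Let
$$Q=2N+2\nu+2,\qquad \eta=\max_{i\le Q}|v_{i,0}| .$$
The boundary condition gives $v_{0,j}=g_{0,j}=0$.

*Step 2. Relations between the derivatives.* Give $g_{i,j}$ the *level* $i+2j$, and $v_{i,j}$ the level $i+2j-2\nu-1$. For $-2\nu-1\le q\le2N+1$, let $s_q$ be the largest modulus among the derivatives of level $q$. Put $s_q=0$ for smaller $q$.

By Leibniz's rule,
$$(\partial_x^iL_kf)(1)=f^{(i+2)}(1)+(i+1)\alpha_kf^{(i+1)}(1)+\sum_{l=2}^{i+1}O\big((i+1)^l\big)f^{(i+2-l)}(1).$$
In particular, the highest derivative cancels in $L_2-L_1$. Differentiating (3.3), we obtain
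$$g_{i,j+1}-g_{i+2,j}=O(R_q)\qquad(i+2j=q-2),\tag{3.4}$$
$$v_{i,j+1}-v_{i+2,j}=\kappa_0\,(i+1)\binom j\nu g_{i+1,j-\nu}+O(R_q)\qquad(i+2j=q+2\nu-1).\tag{3.5}$$
Here
$$\kappa_0=(\alpha_2-\alpha_1)\,r^{(\nu)}(S)\ne0,\qquad R_q=\sum_{l\ge1}Q^{C_0l}s_{q-l},$$
and the first term on the right of (3.5) is absent if $j<\nu$.

To check the remainders, consider a term in which $l_1$ space derivatives and $l_2$ time derivatives fall on the coefficients. It carries a factor at most $C(CQ)^{l_1+l_2}$. Its level is $q-l$, where

- $l=l_1$ for the terms from $L_1v$ and $L_2g$;
- $l\ge2+2l_2$ for the zero-order terms;
- $l=(l_1-1)+2(l_2-\nu)$, with $l_1\ge1$ and $l_2\ge\nu$, for the terms from $r(L_2-L_1)g$.

The terms with $l=0$ are those displayed. Each of the others has a factor at most $C(CQ)^{l+\nu+1}$, and there are at most $CQ^2$ of them. So a fixed $C_0$ suffices.

*Step 3. Solving one level.* Suppose $q\ge0$. By (3.4), all the $g_{i,j}$ of level $q$ equal a common number $\zeta$, up to $O(QR_q)$.

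If $q$ is even, one of them is $g_{0,q/2}=0$. Hence $\zeta=O(QR_q)$.

If $q$ is odd, write $q+2\nu+1=2P$, so that $P\geq\nu+1$. Sum (3.5) over $j=0,\dots,P-1$, with $i=2P-2-2j$. The left side telescopes to $v_{0,P}-v_{2P,0}$, and so
$$-v_{2P,0}=\kappa_0\,\zeta\sum_{j=\nu}^{P-1}(2P-2j-1)\binom j\nu+O(Q^CR_q).$$
The sum is a positive integer. Thus in both cases $|\zeta|\le Q^C(\eta+R_q)$.

For any $q$, including negative ones, (3.5) now bounds all the $v_{i,j}$ of level $q$, starting from $|v_{q+2\nu+1,0}|\le\eta$. We conclude that
$$s_q\le Q^{C_1}(\eta+R_q).$$

*Step 4. Induction.* With $C_2=C_0+C_1+1$, induction on $q$ gives $s_q\le Q^{C_2(q+2\nu+2)}\eta$. For $k\le N$, the numbers $g_{1,k}$ and $v_{1,k}$ have level at most $2N+1$. Since $U^2=g$ and $U^1=v-rg$, we get $|F_k|\le Q^{CQ}\eta$. $\square$

### 3.2. Observability Inequality And Approximate Controllability

*Proof of Theorems 1.4 and 1.1.* Assume (H), and let $U$ be normalized. Choose $\varrho<1$ and a compact set $G'\subset G\cap(1-\varrho,1)$ of positive measure. Proposition 3.1(a), Lemma 2.3 and Cauchy's inequality give, for some $\theta\in(0,1)$,
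$$\big|\partial_x^i(\beta\cdot U_0)(1)\big|\le C^i\,i!\,e^{Cn}\,\mathcal O(U)^\theta .$$
Insert this in Proposition 3.2 with $N=Kn$, and apply Proposition 3.1(b). We obtain
$$\|U_0\|\le e^{Cn\log n}\,\mathcal O(U)^\theta+\tfrac12e^{-2n}.$$
This implies (2.4) with $\Lambda(n)=n\log n$. Lemma 2.4 gives Theorem 1.4 and the positive part of Theorem 1.1.

If (H) fails, then either $\beta_2=0$ and $c\equiv0$, or $\beta_1=0$ and $b\equiv0$. In the first case $z$ does not depend on $u$, and in the second case $y$ does not. $\square$

## 4. Observability estimate and Approximate controllability for $m$ equations

In Sections 4.1 and 4.2, $M=B^\top$ is constant and $\beta=(1,0,\dots,0)$. Draw an arrow $j\to i$ if $i\neq j$ and $M_{ij}\ne0$. Condition (P) says that every vertex has a path to $1$.

### 4.1. Some Observability Results

Assume (D) and (P), and let $U$ be normalized. We begin by expanding $U_0$ at $x=0$.

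**Boundedness.** We claim that
$$\|U_k\|_{L^\infty}\le((k+1)n)^Cn^k.\tag{4.1}$$
If $\alpha_j<1$, then $\|v\|_{L^\infty}\le C\|A_{\alpha_j}v\|$ on $D(A_{\alpha_j})$, and (2.2) suffices. Let $\alpha_j\ge1$ and put $\varepsilon=\min_i\gamma_i/2$. Suppose that $v\in D(A_{\alpha_j})$ and $\int_0^x|A_{\alpha_j}v|\le x^{1-s}$, where $0\le s\le\frac12$. The boundary conditions give $|v_x|\le x^{\gamma_j-1-s}$, and then $|v|\le\varepsilon^{-1}x^{-(s-\varepsilon)_+}$. We may start with $s=\frac12$, by (2.2) and the Cauchy–Schwarz inequality. Using $\mathcal AU_k=(k+1)U_{k+1}-MU_k$ a fixed number of times brings $s$ down to $0$ and proves (4.1).

**The expansion.** Let $\mathcal J=\operatorname{diag}(\mathcal J_j)$, where
$$\mathcal J_jf(x)=\int_0^xr^{-\alpha_j}\int_0^rf(\rho)\,d\rho\,dr,\qquad\text{so that}\qquad\mathcal J_jx^\omega=\frac{x^{\omega+\gamma_j}}{(\omega+1)(\omega+\gamma_j)}.$$
Let $v\in D(A_{\alpha_j})$ with $A_{\alpha_j}v$ bounded. Then $v-\mathcal J_jA_{\alpha_j}v$ is a constant if $\alpha_j\ge1$, and a multiple of $x^{\gamma_j-1}$ if $\alpha_j<1$. The coefficient is $-(\mathcal J_jA_{\alpha_j}v)(1)$. Hence
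$$U=Z+X^1H^1+\mathcal JDU,\qquad X^\sigma=\operatorname{diag}(x^{\gamma_j-\sigma}).$$
Here the vectors $Z$ and $H^1$ depend on $t$ only, and the $j$-th entry of $H^1$ is zero if $\alpha_j\ge1$.

Put $W=U-Z$ and $H^0=\operatorname{diag}(\gamma_j^{-1})DZ$. Then $W=X^0H^0+X^1H^1+\mathcal JDW$. Iterating,
$$W_0=\sum_{s\ge0}\big((\mathcal JD)^s(X^0H^0+X^1H^1)\big)_0 .\tag{4.2}$$
The remainder tends to $0$ by (2.3) and (4.1). Indeed, the entry $\mathcal J_+$ with the largest exponent $\alpha_j$ dominates the others, and $\mathcal J_+^s1\le C^s/s!^2$.

A *type* is a triple $\iota=(\sigma,j,k)$ with $\sigma\in\{0,1\}$, $1\le j\le m$ and $k\ge0$, where $\sigma=1$ is allowed only if $\alpha_j<1$. Let $h_\iota$ be the $j$-th entry of $\partial_t^kH^\sigma(S)$. By (4.1),
$$|h_\iota|\le k!\,n^k((k+1)n)^C.\tag{4.3}$$

Expand $D=\partial_t-M$ in (4.2). Each resulting term is described by a *word*, which starts at $(\sigma,j)$ and makes $s\ge0$ steps. From a vertex $i$, a *time step* applies $\partial_t$ and stays at $i$. A *coupling step* multiplies by some $-M_{i'i}\ne0$ and moves to $i'$, possibly with $i'=i$. A word with $k$ time steps has type $(\sigma,j,k)$.

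If a word visits $j=j_0,\dots,j_s$, put $\omega_r=\gamma_{j_0}+\dots+\gamma_{j_r}-\sigma$. Its *exponent* is $\omega_s$. It contributes $h_\iota\kappa x^{\omega_s}$ to the component $j_s$ of $W_0$, where
$$\kappa=\prod_{\text{coupling steps}}(-M_{i'i})\ \prod_{r=1}^s\frac1{(\omega_{r-1}+1)\,\omega_r}.$$
Let $P_\iota^i(x)$ be the sum of $\kappa x^{\omega_s}$ over the words of type $\iota$ that end at $i$. We have $C^{-1}(r+1)\le\omega_r\le2(r+1)$, and at most $(m+1)^s$ words of length $s$ start at $(\sigma,j)$. Consequently
$$W_0^i=\sum_\iota h_\iota P_\iota^i,\qquad\sum_{\text{words of type }\iota}|\kappa|\,3^{\omega_s}\le\frac{C_3^{k+1}}{k!^2}\tag{4.4}$$
for some $C_3\ge1$. By (4.3) and (4.4), the function
$$f(\xi)=U_0^1(e^\xi)=Z_0^1+\sum_\iota h_\iota P_\iota^1(e^\xi)$$
extends holomorphically to $\operatorname{Re}\xi<1$, and $|f|\le e^{Cn}$ there.

The next proposition shows that each type has its own leading power in the observed component.

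**Proposition 4.1.** *Among the words of type $\iota=(\sigma,j,k)$ that end at $1$, exactly one has the least exponent. Denote this exponent by $\omega_\iota$ and its coefficient by $\kappa_\iota$.*

(a) *Different types have different exponents. Moreover, $C^{-1}(k+1)\le\omega_\iota\le C(k+1)$ and $\omega_{(\sigma,j,k+1)}\ge\omega_{(\sigma,j,k)}+\min_i\gamma_i$.*

(b) *$|\kappa_\iota|\ge C^{-k-1}/k!^2$.*

(c) *There is $\delta>0$ such that, if $\rho=e^{\operatorname{Re}\xi}$ satisfies $C(k+2)\rho^\delta\le1$, then*
$$\big|P^1_\iota(e^\xi)-\kappa_\iota e^{\omega_\iota\xi}\big|\le(k+2)^C\rho^\delta\,|\kappa_\iota|\,\rho^{\omega_\iota}.$$

*Proof.* *Step 1. Lightest paths.* The *weight* of a path is the sum of $\gamma_i$ over its vertices. Whenever a path from one vertex to another exists, the lightest one is unique. Indeed, a lightest path is simple, and no arrow leads from one of its vertices to a later, non-consecutive one. By (D), a second lightest path has the same set of vertices. Since there are no such shortcuts, it visits them in the same order.

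*Step 2. Minimal words.* Words of type $\iota$ ending at $1$ exist by (P). Take one of least exponent, and let $v$ be the vertex of least $\gamma_v$ that it visits. By minimality, the word follows the lightest path from $j$ to $v$, makes its $k$ time steps at $v$, and follows the lightest path from $v$ to $1$.

We show that the exponent determines such a word. By (D), it determines $\sigma$ and the number of occurrences of each vertex. These determine $v$, and hence the second path. After removing that path, there remain $k$ copies of $v$ and the vertices of the first path other than $v$. If there are no such vertices, then $j=v$. Otherwise $j$ is the one among them whose lightest path to $v$ is heaviest.

This proves uniqueness and the first statement of (a). The last statement of (a) follows by deleting a time step.

*Step 3. Exponents of the other words.* Let $j^*$ be the vertex of least $\gamma$ among those reachable from $j$, including $j$, and put $\gamma_*=\gamma_{j^*}$. Call a step *special* unless it is a time step at $j^*$.

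The $\gamma_i$ are positive and distinct. So, for some $\varepsilon'>0$, a word of type $\iota$ with $l$ special steps has exponent at least $k\gamma_*+\varepsilon'l$. Passing through $j^*$ shows that $\omega_\iota\le k\gamma_*+C$. This completes (a), and shows that the minimal word has at most $C$ special steps.

For bounded $l$, the number $\omega_s-k\gamma_*$ lies in a finite set independent of $k$. Hence there is $\delta>0$ such that every non-minimal word of type $\iota$ ending at $1$ satisfies
$$\omega_s\ge\omega_\iota+\delta(l+1).$$
The number of words of type $\iota$ with $l$ special steps is at most
$$(m+1)^l\binom{k+l}l\le\big((m+1)(k+1)\big)^l .$$

*Step 4. Coefficients.* Every word satisfies $\omega_r\ge r\gamma_*$ and $\omega_{r-1}+1\ge(r-\frac12)\gamma_*$. Since $s\ge k$,
$$|\kappa|\le C^{l+1}\frac{s+1}{\gamma_*^{2s}\,s!^2}\le C^{l+1}\frac{k+1}{\gamma_*^{2k}\,k!^2}.$$
For the minimal word, $s\le k+C$, and both $\omega_r$ and $\omega_{r-1}+1$ are at most $(r+C)\gamma_*$. Thus
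$$|\kappa_\iota|\ge\frac{(k+2)^{-C}}{\gamma_*^{2k}\,k!^2}.$$
This proves (b). It also gives $|\kappa/\kappa_\iota|\le C^l(k+2)^C$. So the relative error in (c) is at most
$$(k+2)^C\rho^\delta\sum_{l\ge0}\big(C(k+2)\rho^\delta\big)^l ,$$
and (c) follows after enlarging $C$. $\square$

We separate the leading powers by an inequality of Ingham type with a weakened gap condition; compare [4]. Let $\mathcal E_N=\{0\}\cup\{\omega_\iota:\omega_\iota\le N\}$.

**Proposition 4.2.** *For $N\ge2$ and all complex numbers $a_\omega$,*
$$\max_{\omega\in\mathcal E_N}|a_\omega|\le N^C\max_{|\vartheta|\le C\log N}\Big|\sum_{\omega\in\mathcal E_N}a_\omega e^{i\omega\vartheta}\Big| .$$

*Proof.* By Proposition 4.1(a), $\mathcal E_N$ has at most $CN$ elements, and at most $C$ in any interval of length $2$. By (D), their mutual distances are at least $N^{-C}$. Let $|a_{\omega^*}|$ be maximal, and put
$$\psi(u)=\Big(\frac{\sin2u}{2u}\Big)^J\prod_{\omega\in\mathcal E_N,\ 0<|\omega-\omega^*|\le1}\Big(1-\frac u{\omega-\omega^*}\Big).$$
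Then $\psi(0)=1$, and $\psi(\omega-\omega^*)=0$ if $0<|\omega-\omega^*|\le1$. For the remaining $\omega$ we have $|\psi(\omega-\omega^*)|\le2^{-J}N^C$. Choose $J=\lceil C\log N\rceil$ with $C$ large. Then these remaining values sum to at most $\frac12$, and $J$ exceeds the number of linear factors.

Both $\frac{\sin2u}{2u}$ and $\frac{\sin 2u}2$ are Fourier transforms of measures on $[-2,2]$ of total variation at most $1$. Pair each linear factor with one copy of $\frac{\sin2u}{2u}$. This shows that $\psi(u)=\int e^{iu\vartheta}\,d\pi(\vartheta)$, for a measure $\pi$ on $[-2J,2J]$ of total variation at most $N^C$. Finally,
$$\tfrac12|a_{\omega^*}|\le\Big|\sum_\omega a_\omega\psi(\omega-\omega^*)\Big|=\Big|\int e^{-i\omega^*\vartheta}\sum_\omega a_\omega e^{i\omega\vartheta}\,d\pi(\vartheta)\Big| .\qquad\square$$

### 4.2. Observability Inequality And Approximate Controllability

*Proof of Theorems 1.5 and 1.2.* Assume (P). We verify (2.4) with $\Lambda(n)=n\log^2n$.

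*Step 1. Types with a large exponent.* Let $N=Kn$ with an integer $K\ge3$. If $\omega_\iota>N/2$, then $k\ge N/C$. By (4.3) and $k!\ge(k/e)^k$, we can fix $K$ so that, for all large $n$,
$$\sum_{\omega_\iota>N/2}|h_\iota|\,\frac{C_3^{k+1}}{k!^2}\le n^C\sum_{k\ge N/C}\frac{(Cn)^k}{k!}\le e^{-N}.\tag{4.5}$$

*Step 2. Separating the other types.* Let $\rho=N^{-\Gamma}$, where $\Gamma\geq1$ is a large constant. Put $a_0=Z_0^1$ and $a_{\omega_\iota}=h_\iota\kappa_\iota\rho^{\omega_\iota}$. By (4.4) and (4.5), the types with $\omega_\iota>N$ contribute at most $\rho^N$ to $f(\log\rho+i\vartheta)$. Proposition 4.1(c) applies to the other types. Hence
$$\Big|f(\log\rho+i\vartheta)-\sum_{\omega\in\mathcal E_N}a_\omega e^{i\omega\vartheta}\Big|\le\rho^N+N^C\rho^\delta\max_{\omega\in\mathcal E_N}|a_\omega| .$$
Apply Proposition 4.2, and fix $\Gamma$ so large that the last term is absorbed. We get
$$\max_{\omega\in\mathcal E_N}|a_\omega|\le N^C\Big(\rho^N+\max_{|\vartheta|\le C\log N}|f(\log\rho+i\vartheta)|\Big).\tag{4.6}$$

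*Step 3. Propagating the observation.* The map $\zeta=\xi/(2-\xi)$ sends the half-plane $\operatorname{Re}\xi<1$ onto the unit disc. Apply Lemma 2.3 to $f$, with $G'$ the logarithm of a compact subset of $G$ of positive measure. This gives $|f|\le e^{Cn}\mathcal O(U)^\theta$ for $|\zeta|\le\frac12$. At the points appearing in (4.6),
$$1-|\zeta|^2=\frac{4(1-\operatorname{Re}\xi)}{|2-\xi|^2}\ge\frac1{C\log N}.$$
For $\mathcal O(U)\le1$, Hadamard's three-circles theorem therefore gives
$$|f|\le e^{Cn}\,\mathcal O(U)^{1/(C\log N)}$$
at these points. If $\mathcal O(U)\le e^{-C_*n\log^2n}$ with $C_*$ large, the right side is at most $\rho^N$. By (4.6), $\max|a_\omega|\le N^C\rho^N$.

*Step 4. Conclusion.* For $\omega_\iota\le N/2$, Step 3 and Proposition 4.1(a), (b) give
$$|h_\iota|\,\frac{C_3^{k+1}}{k!^2}\le C^N\rho^{N/2}.$$
There are at most $CN$ such types. Together with (4.4) and (4.5), this yields $\|W_0\|_{L^\infty}\le2e^{-N}$ for large $n$. The boundary condition at $x=1$ gives $Z_0=-W_0(1)$. Therefore $\|U_0\|\le Ce^{-N}\le e^{-2n}$, which is (2.4). Lemma 2.4 gives Theorem 1.5 and the positive part of Theorem 1.2.

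If (P) fails, the components of $Y$ that no chain reaches solve a closed subsystem. That subsystem does not contain $u$, so (1.3) is not approximately controllable. $\square$

### 4.3. Negative Approximate Controllability

*Proof of Theorem 1.3.* By (2.5), it suffices to find a nonzero solution of (1.4) with $\beta\cdot\Phi(\tau)=0$ on $I$.

(1) If $\alpha=0$, take $\Phi=V(t)\sin\pi x$, where $V'=\pi^2V-B^\top V$ and $V(\tau)$ is a nonzero vector orthogonal to $\beta$.

(2) Write $\Phi=(w,p)$, so that $w_t=-Aw-cp$ and $p_t=-\bar Ap$. Take $p=e^{\bar\lambda_1t}\bar e_1$ and $w(T)=0$. Then
$$\langle w(\tau),e_i\rangle=e^{\lambda_i\tau}\langle\bar e_1,e_i\rangle\int_\tau^Tc(t)e^{\bar\lambda_1t}e^{-\lambda_it}\,dt,\qquad\lambda_i=i^2\pi^2 .$$
Let $\varphi\ne0$ be a Gevrey function of order $s\in(1,2)$ with compact support in $(\tau,T)$. Define
$$c(t)=e^{-\bar\lambda_1t}\sum_{k\ge0}\frac{(-1)^k\varphi^{(k)}(t)}{(2k+1)!}.$$
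The series converges to a Gevrey function of order $s$, because $(k+j)!^s\le2^{s(k+j)}k!^sj!^s$ and $s<2$. Integration by parts gives, for $\lambda>0$,
$$\int c(t)e^{\bar\lambda_1t}e^{-\lambda t}\,dt=\frac{\sin\sqrt\lambda}{\sqrt\lambda}\int\varphi(t)e^{-\lambda t}\,dt .$$
The right side is not identically zero, so $c\not\equiv0$. It vanishes at every $\lambda_i$, so $w(\tau)=0$. $\square$

### 4.4. Spectral Inequality

*Proof of (1.7).* Take $B=0$ and $\beta=(1,1)$, so that (H) holds. Let $\Phi$ be the solution with
$$\Phi(\tau)=\Big(\sum_{\lambda_i\le\lambda}a_ie_i,\ \sum_{\bar\lambda_i\le\lambda}\bar a_i\bar e_i\Big).$$
Then $\|\Phi_T\|\le e^{\lambda(T-\tau)}\|\Phi(\tau)\|$. Apply (1.5) with $\mu^2=\lambda+C'$. For a large constant $C'$ the last term is absorbed, and (1.7) follows. $\square$
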